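# On the Order of Approximation by Normalized Neural Networks with Fixed Weights: a Second Order Barrier and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Qian and Li [20] proved a second order estimate for a normalized neural network operator with triangular activation function and $n+1$ equally spaced nodes of step $h$. We show that on these nodes no continuous activation function gives a higher order, even if it changes sign and depends on $n$. Whenever the operator is well defined, its error on one of two fixed monic quadratics is at least $h^2/4$, and this bound is attained. We then construct one explicit activation function for which an arbitrarily small displacement of the nodes gives the error $O(\omega_r(f,h)+n^{-s}\|f\|)$ on the whole interval, for all $r$ and $s$ at once. For large $n$ the second term can be dropped if the activation function and the nodes may depend on $n$ and $r$. For a fixed activation function which decays, together with its derivative, like $|u|^{-\gamma}$, such a gain from displacements of arbitrarily small $\ell^2$ norm is possible when $\gamma<3/2$ and impossible when $\gamma>3/2$.

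**Key Words:** Neural network operators, approximation rate, modulus of smoothness, lower bound, Cantor set.

**AMS Subject Classifications:** 41A25, 41A35, 41A44

## 1 Introduction

A network with one hidden layer needs no training if its weights are fixed and its coefficients are samples of the target function. Such networks have been widely studied as linear operators (see [3, 8, 9, 14, 15]). Let $h=(d-a)/n$, and take nodes
$$x_k=a+t_kh,\qquad 0=t_0<t_1<\cdots<t_n=n .$$
For a continuous activation function $\varphi:\mathbb R\to\mathbb R$ and $f\in C[a,d]$, put
$$N_n^\varphi(f,x):=\frac{\sum_{k=0}^n f(x_k)\,\varphi\left(\frac1h(x-x_k)\right)}{\sum_{k=0}^n \varphi\left(\frac1h(x-x_k)\right)} .\tag{1.1}$$
The operator is *well defined* if its denominator has no zero in $[a,d]$. We call $(\sum_k|t_k-k|^2)^{1/2}$ the *displacement* of the nodes. It vanishes for equally spaced nodes.

Li [14] considered (1.1) with equally spaced nodes and with triangular and trapezoidal activation functions. Yu, Qian and Li [20] found that, among these, only the multiples of $\varphi_1(u)=(1-|u|)_+$ admit an estimate by the second modulus of smoothness. They proved
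$$\|N_n^{\varphi_1}(f)-f\|\le\tfrac98\,\omega_2(f,h),\tag{1.2}$$
and asked what happens for other nodes [20, Remark 3.1]. Since $N_n^{\varphi_1}$ is polygonal interpolation, a classical argument lowers the constant to $1$ (see [19]). In the present paper we ask whether the *order* in (1.2) can be raised without changing the form (1.1).

Our first purpose is to show that on equally spaced nodes it cannot. For every $n$ and every continuous $\varphi$ for which (1.1) is well defined,
$$\sup_{\|f''\|\le1}\|N_n^\varphi(f)-f\|\ge \frac{h^2}{8},\tag{1.3}$$
with equality for $\varphi_1$. Two quadratic polynomials suffice as test functions (Theorem 2.1). For $\varphi\ge0$ this is immediate. For sign-changing $\varphi$ it is a boundary phenomenon, since on the whole line such kernels give any order.

Our second purpose is to show that this barrier is unstable. Let
$$\psi(u):=\frac{\sin(\pi u/2)}{\pi u}\prod_{j=2}^\infty\cos\frac{\pi u}{3^j}.\tag{1.4}$$
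Its Fourier transform is a trapezoid whose two ramps have been replaced by Cantor functions. We prove the following facts for every $\delta>0$.

(1) There are nodes of displacement at most $\delta$ such that, for all positive integers $r,s$ and all $n\ge r$,
$$\|N_n^\psi(f)-f\|\le C_{r,s,\delta}\left(\omega_r(f,h)+n^{-s}\|f\|\right).$$
The nodes do not depend on $f$, $r$ or $s$ (Theorem 3.1).

(2) For each $r$ and all large $n$, there are an activation function $\varphi$ and nodes of displacement at most $\delta$, both depending on $n$ and $r$, such that $\|N_n^\varphi(f)-f\|\le C_{r,\delta}\,\omega_r(f,h)$ (Theorem 3.2).

Our final purpose is to find how fast the activation function in (1) may decay. If $|\varphi(u)|+|\varphi'(u)|\le C(1+|u|)^{-\gamma}$ with $\gamma>3/2$, the barrier survives all sufficiently small displacements (Proposition 2.1). For each $\gamma<3/2$, statement (1) holds for some activation function with this decay (Theorem 3.3).

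The high order results on a whole interval that we know of all change the form (1.1). They use, for instance, linear combinations of operators or polynomial coefficients [9, 15, 18]. For positive kernels and scattered nodes, first order estimates are given in [17].

The closest earlier construction comes from rational interpolation. With $\varphi(u)=\sin(\pi u)/(\pi u)$ and equally spaced nodes, (1.1) is Berrut's interpolant [4]. Floater and Hormann [12] reach any fixed order by attaching unequal factors to the terms near the endpoints, and the norms of their operators grow like $\log n$ [5]. As in their method, we cancel the boundary terms of an oscillating sum. However, (1.1) allows no such factors, and to keep the norms bounded we cancel these terms on a whole Cantor set of frequencies. Moving nodes to reduce an error is also familiar from quadrature [2] and regression [7]. Our tools include Carleson's construction of smooth analytic functions with prescribed boundary zeros [6] and random Cantor measures [13, 16].

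Throughout, $\|\cdot\|$ is the uniform norm on $[a,d]$ and $\|\cdot\|_{\mathbb R}$ is that on $\mathbb R$. After an affine change of variable, we assume in all lemmas and proofs that $[a,d]=[0,n]$, $h=1$ and $x_k=t_k$.

## 2 Some lower bounds

Put $g_c(t):=(t-c)^2$ and
$$e_n(\varphi):=\max\left\{\|N_n^\varphi(g_a)-g_a\|,\ \|N_n^\varphi(g_d)-g_d\|\right\}.$$
Since (1.1) reproduces constants, $N_n^\varphi(g_c,x)-g_c(x)$ is an affine function of $c$. Hence
$$\|N_n^\varphi(g_c)-g_c\|\le e_n(\varphi),\qquad c\in[a,d].\tag{2.1}$$

**Theorem 2.1.** *Let $n\ge1$, let the nodes be equally spaced, and let $\varphi$ be any continuous function for which $N_n^\varphi$ is well defined. Then*
$$e_n(\varphi)\ge \frac{h^2}{4}=e_n(\varphi_1).$$
*In particular, (1.3) holds, and for $r\ge3$ there is no constant $C$ such that $\|N_n^\varphi(f)-f\|\le C\omega_r(f,h)$ for all $f\in C[a,d]$.*

*Proof.* The function $\rho(u):=u-\frac1{4u}$ is odd, increases strictly for $u>0$, and vanishes at $\frac12$. For $0\le m\le n$, put
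$$P_m:=\rho\left(m+\tfrac12\right),\qquad Q_m:=\rho\left(n-m+\tfrac12\right),$$
$$A_m:=\frac{P_m}{P_m+Q_m},\qquad B_m:=A_mQ_m=(1-A_m)P_m,$$
and define
$$G_m(u):=A_m\left(u^2-\tfrac14\right)+B_mu .$$
Then $G_0=0$ and $G_n(u)=u^2-\frac14$. From $G_m(u)=u(A_m\rho(u)+B_m)$ we get
$$G_m\left(m+\tfrac12\right)=G_n\left(m+\tfrac12\right),\qquad G_m\left(m-n-\tfrac12\right)=0.\tag{2.2}$$

Let $y_i:=i+\frac12$. We claim that, for every $\varphi$,
$$\sum_{i=0}^{n-1}\sum_{k=0}^n(G_{i+1}-G_i)(y_i-k)\,\varphi(y_i-k)=0.\tag{2.3}$$
Collect the terms with $i-k=j$. If $j\ge0$, then $i$ runs from $j$ to $n-1$, and the coefficient of $\varphi(j+\frac12)$ is $(G_n-G_j)(j+\frac12)$. If $j<0$, then $i$ runs from $0$ to $n+j$, and the coefficient is $G_{n+j+1}(j+\frac12)$. Both vanish by (2.2), which proves (2.3).

Since $P_m$ increases and $Q_m$ decreases strictly, $\lambda_i:=A_{i+1}-A_i>0$. The two expressions for $B_m$ give
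$$-\lambda_iy_i\le-\lambda_iP_i\le B_{i+1}-B_i\le\lambda_iQ_{i+1}\le\lambda_i(n-y_i).$$
Therefore $c_i:=y_i+(B_{i+1}-B_i)/(2\lambda_i)$ lies in $[0,n]$, and
$$(G_{i+1}-G_i)(y_i-t)=\lambda_i\left(g_{c_i}(t)-g_{c_i}(y_i)-\tfrac14\right).$$
If $D$ denotes the denominator of (1.1), then (2.3) becomes
$$\sum_{i=0}^{n-1}\lambda_iD(y_i)\left(N_n^\varphi(g_{c_i},y_i)-g_{c_i}(y_i)-\tfrac14\right)=0 .$$
The function $D$ is continuous and has no zero, so all the numbers $\lambda_iD(y_i)$ have the same sign. Thus at least one bracket is nonnegative, and (2.1) gives $e_n(\varphi)\ge\frac14$.

For $\varphi_1$, the error on every $g_c$ equals $(x-k)(k+1-x)$ on $[k,k+1]$, so $e_n(\varphi_1)=\frac14$. The last assertions follow from $g_c''=2$ and $\omega_r(g_c,h)=0$ for $r\ge3$. □

**Proposition 2.1.** *Let $\varphi$ be a Lipschitz function such that, for some $\gamma>3/2$,*
$$|\varphi(u)|+|\varphi'(u)|\le C(1+|u|)^{-\gamma}\quad\text{a.e.}\tag{2.4}$$
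*Then there are $\delta>0$ and $n_0$, depending only on $\varphi$, such that $e_n(\varphi)\ge h^2/8$ whenever $n\ge n_0$, the displacement is at most $\delta$, and $N_n^\varphi$ is well defined.*

*Proof.* Let $\delta\le\frac14$. Suppose first that $\varphi(u)=0$ for $|u|\ge1$. At $x=t_1/2$ only the nodes $t_0$ and $t_1$ contribute. Hence $N_n^\varphi(g_x,x)-g_x(x)=t_1^2/4>\frac18$, and (2.1) applies.

Otherwise we may assume, by reflection, that $\varphi(u_0)\ne0$ for some $u_0\ge1$. Put $\Psi(u):=u\varphi(u)$ and $M(x):=\sum_k\Psi(x-t_k)$. Since $\gamma>3/2$, the Cauchy–Schwarz inequality gives
$$\Big|M(x)-\sum_{k=0}^n\Psi(x-k)\Big|\le C\sum_{k=0}^n|t_k-k|(1+|x-k|)^{1-\gamma}\le C\delta .$$
By telescoping,
$$M(u_0)-M(u_0-1)=\Psi(u_0)-\Psi(u_0-1-n)+O(\delta).$$
For small $\delta$ and large $n$, it follows that $|M(x)|\ge|\Psi(u_0)|/4$ at one of the points $u_0,\,u_0-1\in[0,n]$. The denominator of (1.1) is bounded in modulus by (2.4). So at this point $|N_n^\varphi(t,x)-x|\ge c$, where $c>0$ depends only on $\varphi$. As $g_0(t)-g_n(t)=2nt-n^2$, we obtain $e_n(\varphi)\ge cn\ge\frac18$ for large $n$. □

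## 3 Approximation rate of $N_n^\varphi(f,x)$ with displaced nodes

Let $J:=[\pi/3,2\pi/3]$. For a probability measure $\nu$ on $J$, define the activation function
$$\psi_\nu(u):=\int\frac{\sin\xi u}{\pi u}\,d\nu(\xi).$$
It is even and entire, and $|\psi_\nu(u)|+|\psi_\nu'(u)|\le C/(1+|u|)$ with an absolute constant $C$.

Fix an integer $q\ge3$. The interval of level $0$ is $J$. To pass to the next level, divide each interval into $q$ equal closed parts and discard any one of them. Let $E_l$ be the set of left endpoints of the $(q-1)^l$ intervals of level $l$. The points which belong to an interval of every level form a *Cantor set* $E$. Its *Cantor measure* $\nu_E$ gives mass $(q-1)^{-l}$ to each interval of level $l$. For all intervals $I$,
$$\nu_E(I)\le C_q|I|^\alpha,\qquad \alpha=\frac{\log(q-1)}{\log q}.\tag{3.1}$$
In particular, $E$ has no isolated points.

For $q=3$ with the middle thirds discarded, $\nu_E$ is the distribution of $\pi/2+\sum_{j\ge2}\pm\pi3^{-j}$ with independent random signs. In this case $\psi_{\nu_E}$ is the function (1.4).

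To obtain the approximation rate, we need four lemmas. The first shows that the operators are well defined and uniformly bounded.

**Lemma 3.1.** *There are absolute constants $\delta_0\in(0,\frac14]$ and $c_0>0$ with the following property. Let the displacement be at most $\delta_0$, let $0<\alpha\le1$, and let $\nu$ be a probability measure on $J$ with*
$$\nu(I)\le K\left(|I|+1/n\right)^\alpha\quad\text{for all intervals } I.\tag{3.2}$$
*Then, for $x\in[0,n]$,*
$$\sum_{k=0}^n\psi_\nu(x-t_k)\ge c_0,\qquad \sum_{k=0}^n|\psi_\nu(x-t_k)|\le C_{K,\alpha}.$$

*Proof.* By the Cauchy–Schwarz inequality, $\sum_k|\psi_\nu(x-t_k)-\psi_\nu(x-k)|\le C\delta_0$. So it suffices to treat $t_k=k$.

Let $W(v):=1/(2\pi\sin\frac v2)$ and $I_\xi(y):=\int_0^\xi W(v)\sin yv\,dv$. Summing $\cos v(x-k)$ over $k$ and integrating in $v$, we have
$$\sum_{k=0}^n\frac{\sin\xi(x-k)}{\pi(x-k)}=I_\xi\left(x+\tfrac12\right)+I_\xi\left(n-x+\tfrac12\right).$$
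On $(0,2\pi/3]$ we have $-W'(v)\ge1/(2\pi v^2)$. For $\xi\in J$ and $y\ge\frac12$, integration by parts gives
$$I_\xi(y)\ge\int_0^\xi\frac{1-\cos yv}{y}\,(-W'(v))\,dv\ge\frac1{2\pi}\int_0^{\pi/6}\frac{1-\cos v}{v^2}\,dv>0 .$$
Integration against $\nu$ proves the first inequality.

For the second, let $\hat\nu(u):=\int e^{i\xi u}d\nu(\xi)$, so that $|\psi_\nu(u)|\le|\hat\nu(u)|/|u|$. Let $k_0=\lfloor x\rfloor$, and let $R\le4n$ be a positive integer. By the usual bound for the Fejér kernel,
$$\sum_{|j|<R}\Big(1-\frac{|j|}R\Big)|\hat\nu(x-k_0-j)|^2\le C\iint\frac{R\,d\nu(\xi)\,d\nu(\eta)}{(1+R|\xi-\eta|)^2}\le CKR^{1-\alpha}.$$
The last step uses (3.2) on intervals of length $1/R$. Take $R=2^{l+2}$, where $2\le2^l\le n$. The Cauchy–Schwarz inequality then bounds the sum of $|\psi_\nu(x-k)|$ over $2^l\le|k-k_0|<2^{l+1}$ by $C\sqrt K\,2^{-l\alpha/2}$. These bounds are summable in $l$, and the three remaining terms are bounded. □

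From now on we fix a Cantor set $E$, and constants may depend on it. We call a function *one-sided* if it has the form $\sum_{j\ge1}b_je^{ij\xi}$ with real $b_j$. We identify it with its coefficient sequence, and write $\|\cdot\|_2$ for the $\ell^2$ norm, which is also the normalized $L^2$ norm.

The next lemma belongs to the theory of boundary interpolation by smooth analytic functions [1, 11]. We prove the uniform version that we need by Carleson's method [6].

**Lemma 3.2.** (i) *For each $k\in\mathbb Z$ there is a one-sided $C^\infty$ function $T_k$ such that $T_k(\xi)=e^{ik\xi}$ on $E$ and*
$$\|T_k^{(s)}\|_2\le C_s(1+|k|)^s,\qquad s=0,1,2,\ldots.$$
(ii) *Every one-sided $C^\infty$ function agrees on $E$ with one-sided $C^\infty$ functions of arbitrarily small norm $\|\cdot\|_2$.*

*Proof.* For $|z|<1$ and integers $l,p\ge0$, put
$$\Phi_l(z):=\sum_{\zeta\in E_l}\frac{q^{-l}}{1+q^{-l}-ze^{-i\zeta}},\qquad H_p(z):=\sum_{l\ge p}(l-p+1)\Phi_l(z).$$
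All terms have positive real part, and $|\Phi_l(z)|\le(1-1/q)^l/(1-|z|)$. So $H_p$ is analytic, and $H_p(0)\to0$ as $p\to\infty$.

Write $\varrho_\zeta:=|z-e^{i\zeta}|$. Then
$$\max(q^{-l},\varrho_\zeta)\le|1+q^{-l}-ze^{-i\zeta}|\le q^{-l}+\varrho_\zeta .$$
For $l\ge L\ge0$, an interval of length $q^{-L}$ contains at most $3(q-1)^{l-L}$ points of $E_l$. Grouping the points by their angular distance from $z$, we get
$$\sum_{\zeta\in E_l}(q^{-L}+\varrho_\zeta)^{-s-1}\le C_s(q-1)^{l-L}q^{L(s+1)},\qquad s\ge1.\tag{3.3}$$

We first estimate the derivatives of $e^{-H_p}$. Let $\varrho$ be the distance from $z$ to $e^{iE}$, and let $L$ be the least integer with $L\ge p$ and $q^{-L}\le\varrho$. Each of the sets $E$, $E_l$ lies within distance $2q^{-l}$ of the other. Let $s\ge1$.

If $p\le l<L$, then $\varrho_\zeta\le3q^{-l}$ for some $\zeta\in E_l$, so $\operatorname{Re}\Phi_l(z)\ge\frac1{16}$. Also $|\Phi_l^{(s)}(z)|\le C_sq^{ls}$, by (3.3) with $l$ in place of $L$.

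If $l\ge L$, then $q^{-L}\le\varrho_\zeta+2q^{-l}$ for all $\zeta\in E_l$. Hence (3.3) gives $|\Phi_l^{(s)}(z)|\le C_s(1-1/q)^{l-L}q^{Ls}$.

Summing over $l$, we find
$$\operatorname{Re}H_p(z)\ge\frac{(L-p)^2}{32},\qquad |H_p^{(s)}(z)|\le C_s(L-p+1)q^{Ls}.$$
By the chain rule,
$$|(e^{-H_p})^{(s)}(z)|\le C_s(L-p+1)^sq^{Ls}e^{-(L-p)^2/32}\le C_s'q^{ps}.$$
Thus $e^{-H_p}$ extends smoothly to the closed disc. It vanishes on $e^{iE}$, because $L\to\infty$ as $\varrho\to0$.

Next let $|z|=1-q^{-p}/2$ and $l\ge p$. Then $\varrho_\zeta\ge q^{-p}/2$, and
$$\operatorname{Re}(1+q^{-l}-ze^{-i\zeta})=q^{-l}+\tfrac12(1-|z|^2+\varrho_\zeta^2)\le2q^{-p}+\varrho_\zeta^2.$$
By (3.3) with $L=p$ and $s=1$,
$$\operatorname{Re}\Phi_l(z)\le q^{-l}\sum_{\zeta\in E_l}\Big(1+\frac{18q^{-p}}{(q^{-p}+\varrho_\zeta)^2}\Big)\le C(1-1/q)^{l-p}.$$
So $\operatorname{Re}H_p\le C$ on this circle, uniformly in $p$.

Now put $F_p(z):=\exp\big(-H_p(z)-\overline{H_p(\bar z)}\big)$. It has real Taylor coefficients, vanishes on $e^{iE}$, and satisfies
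$$|F_p|\le1,\quad |F_p^{(s)}|\le C_sq^{ps}\ \text{ for }|z|\le1,\qquad |1/F_p|\le C\ \text{ for }|z|=1-q^{-p}/2.$$

To prove (i), take $T_k=e^{ik\xi}$ for $k\ge1$. For $k\le0$, choose $p$ with $q^p\le1+|k|<q^{p+1}$, and let $Y$ be the Taylor polynomial of $1/F_p$ of degree $|k|$ at $0$. Since $(1-q^{-p}/2)^{-|k|}\le e^q$, Parseval's identity on the circle $|z|=1-q^{-p}/2$ gives $\|Y(e^{i\xi})\|_2\le C$. Define
$$T_k(\xi):=e^{ik\xi}\left(1-F_p(e^{i\xi})Y(e^{i\xi})\right).$$
This function equals $e^{ik\xi}$ on $E$. It is one-sided, because $1-F_pY=O(z^{|k|+1})$ at $0$. The bounds for its derivatives follow from Leibniz's rule.

To prove (ii), multiply the given function by $1-F_p(e^{i\xi})$ and note that $\|1-F_p\|_2^2\le2-2F_p(0)\to0$. □

We now construct the displacements. In the following lemma, $V$ plays the role of the divergent sum $1+\sum_{k\ge1}e^{i(k+\varepsilon_k)\xi}$.

**Lemma 3.3.** *For every $\delta>0$ there is a real sequence $\varepsilon=(\varepsilon_k)_{k\ge1}$, with $\|\varepsilon\|_2\le\delta$ and $\varepsilon_k=O(k^{-s})$ for every $s$, such that*
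$$V(\xi):=\frac1{1-e^{i\xi}}+\sum_{k\ge1}e^{ik\xi}\left(e^{i\varepsilon_k\xi}-1\right),\qquad 0<\xi<2\pi,$$
*vanishes on $E$ together with all its derivatives.*

*Proof.* We may assume that $\delta$ is small. Take a real even $C^\infty$ function $\chi$, with compact support in $(-\pi,\pi)\setminus\{0\}$, which equals $1$ near $J$. For $|t|\le1$ and $|\xi|\le\pi$, put
$$U(\xi):=-\frac{\chi(\xi)}{i\xi(1-e^{i\xi})},\qquad R_t(\xi):=-\chi(\xi)\frac{e^{it\xi}-1-it\xi}{i\xi},$$
and extend these functions $2\pi$-periodically. They are smooth and have real Fourier coefficients. We have $R_0=0$, and each $\xi$-derivative of $\partial_tR_t=-\chi(\xi)(e^{it\xi}-1)$ is $O(|t|)$. Hence the Fourier coefficients $R_{t,j}$ satisfy
$$\sum_j(1+|j|)^s|R_{t,j}-R_{t',j}|\le C_s(|t|+|t'|)|t-t'|.\tag{3.4}$$

For $\|\varepsilon\|_2\le1$, let $R(\varepsilon):=\sum_{k\ge1}e^{ik\xi}R_{\varepsilon_k}(\xi)$. For real summable $u_k$, let $T(\sum u_ke^{ik\xi}):=\sum u_kT_k$. By Lemma 3.2(i), this series converges in $\ell^2$. Moreover, $T$ maps smooth functions to smooth one-sided functions without changing their values on $E$. By (3.4) and the Cauchy–Schwarz inequality,
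$$\|TR(\varepsilon)-TR(\varepsilon')\|_2\le C(\|\varepsilon\|_2+\|\varepsilon'\|_2)\|\varepsilon-\varepsilon'\|_2 .$$
Lemma 3.2(ii), applied to $TU$, gives a smooth one-sided $U^*$ with $U^*=U$ on $E$ and $\|U^*\|_2\le\delta/2$. For small $\delta$, the contraction principle yields a real solution of
$$\varepsilon=U^*+TR(\varepsilon),\qquad\|\varepsilon\|_2\le\delta.\tag{3.5}$$

We show that $\varepsilon$ decreases rapidly. For an integer $s\ge1$ and $\Lambda\ge1$, put $w_j:=\min(1+|j|,\Lambda)^s$. Then
$$w_j\le w_k\Big(1+\frac{|j|}{1+|k|}\Big)^s,\qquad w_{k+j}\le w_k(1+|j|)^s .$$
The first inequality and Lemma 3.2(i) give $\|wT_k\|_2\le C_sw_k$, where $w$ multiplies the coefficients. The second, with (3.4) and (3.5), now gives
$$\|w\varepsilon\|_2\le\|wU^*\|_2+C_s\sum_kw_k\varepsilon_k^2,$$
where $C_s$ does not depend on $\Lambda$. Choose $k_s$ with $C_s(\sum_{k>k_s}\varepsilon_k^2)^{1/2}\le\frac12$. The terms with $k>k_s$ contribute at most $\frac12\|w\varepsilon\|_2$, which is finite because $w$ is bounded. Therefore
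$$\|w\varepsilon\|_2\le2\|wU^*\|_2+2C_s(1+k_s)^s.$$
Letting $\Lambda\to\infty$, we obtain $\varepsilon_k=O(k^{-s})$.

It follows that $R(\varepsilon)$ and $V$ are smooth. By (3.5), $\sum\varepsilon_ke^{ik\xi}=U+R(\varepsilon)$ on $E$. After multiplication by $i\xi$, this says that $V=0$ on $E$. Since $E$ has no isolated points, all derivatives of $V$ vanish there too. □

Fix such a sequence with $\|\varepsilon\|_2\le\delta_0/2$, and define nodes by
$$\tau_k:=k+\varepsilon_k,\quad \tau_{n-k}:=n-k-\varepsilon_k\quad(1\le k<n/3),\qquad \tau_k:=k\ \text{ otherwise}.\tag{3.6}$$
Their displacement is at most $\sqrt2\|\varepsilon\|_2$. For arbitrary nodes $t_k$, put
$$\Delta:=\sum_{k=0}^n|t_k-\tau_k|+2\sum_{k\ge n/3}|\varepsilon_k| .$$
Summing a geometric progression, we have
$$V(\xi)+e^{in\xi}\overline{V(\xi)}=\sum_{k=0}^ne^{ik\xi}+\sum_{k\ge1}\left(e^{i(k+\varepsilon_k)\xi}-e^{ik\xi}+e^{i(n-k-\varepsilon_k)\xi}-e^{i(n-k)\xi}\right).\tag{3.7}$$

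**Lemma 3.4.** *Let $\nu$ be a probability measure on $E$ satisfying (3.2), let the nodes $t_k$ have displacement at most $\delta_0$, and write $N=N_n^{\psi_\nu}$. Let $r\ge1$.*

(i) *For every real $\phi\in C^r(\mathbb R)$ with compact support,*
$$\|N(\phi)-\phi\|\le C\big(\|\phi^{(r)}\|_{\mathbb R}+\Delta\|\phi\|_{\mathbb R}\big).$$

(ii) *If $n\ge r$ and $f\in C[0,n]$, there is a polynomial $P$ of degree less than $r$ such that $\|P\|\le Cn^r\|f\|$ and*
$$\|N(f)-f\|\le C(1+n^r\Delta)\,\omega_r(f,1)+\|N(P)-P\| .$$

*Here $C$ depends only on $r$, $K$, $\alpha$ and the sequence $\varepsilon$.*

*Proof.* Fix an even $C^\infty$ function $\theta$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let $g(t)=\int_{-1/2}^{1/2}\hat g(\eta)e^{i\eta t}d\eta$ with $\hat g\in L^1$. We first show that
$$\Big|\sum_{k=0}^ng(t_k)e^{it_k\xi}\Big|\le C\|g^{(r-1)}\|_{\mathbb R}+3\Delta\|g\|_{\mathbb R},\qquad\xi\in E.\tag{3.8}$$
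By Bernstein's inequality, the derivative of $g(t)e^{it\xi}$ is bounded by $3\|g\|_{\mathbb R}$. So, by (3.7), the sum in (3.8) differs by at most $3\Delta\|g\|_{\mathbb R}$ from
$$\int\hat g(\eta)V(\xi+\eta)\,d\eta+e^{in\xi}\int\hat g(\eta)e^{in\eta}\,\overline{V(\xi+\eta)}\,d\eta .$$
By Lemma 3.3 and Taylor's formula, the function $\theta(\eta)V(\xi+\eta)(i\eta)^{1-r}$ is smooth, with $C^2$ norm bounded uniformly in $\xi\in E$. It therefore equals $\int\Omega_\xi(t)e^{i\eta t}dt$, where $\int|\Omega_\xi|\le C$. The first integral above is then $\int\Omega_\xi(t)g^{(r-1)}(t)\,dt$. The second is treated in the same way, with $\overline V$ and $g(n+\cdot)$. This proves (3.8).

(i) Let $\kappa$ be the Schwartz function with Fourier transform $\theta(2\eta)$, and put $v:=\phi*\kappa$. The integral of $\kappa$ is $1$ and its higher moments vanish. Hence
$$\|\phi-v\|_{\mathbb R}+\|v^{(r)}\|_{\mathbb R}\le C\|\phi^{(r)}\|_{\mathbb R},\qquad\|v'\|_{\mathbb R}\le C\|\phi\|_{\mathbb R}.$$
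Fix $x\in[0,n]$. For $0<y\le1$, the real function $v_y(t):=v'(x+y(t-x))$ is admissible in (3.8). By the definition of $\psi_\nu$,
$$\sum_k(v(t_k)-v(x))\psi_\nu(x-t_k)=\frac1\pi\int_0^1\!\!\int\operatorname{Im}\Big(e^{-ix\xi}\sum_kv_y(t_k)e^{it_k\xi}\Big)d\nu(\xi)\,dy .$$
By (3.8), the modulus of this expression is at most $C(\|v^{(r)}\|_{\mathbb R}+\Delta\|v'\|_{\mathbb R})$. By Lemma 3.1, the denominator of $N$ is at least $c_0$, and $\|N(\phi-v)\|\le C\|\phi-v\|$. This proves (i).

(ii) By the equivalence of $\omega_r$ with the $K$-functional [10, Chapter 6, Theorem 2.4], there is $f_1\in C^r[0,n]$ with
$$\|f-f_1\|+\|f_1^{(r)}\|\le C_r\,\omega_r(f,1).$$
Extend $f_1$ to a $C^r$ function on $\mathbb R$ whose $r$-th derivative is constant on each side of $[0,n]$. Let $P$ be its Taylor polynomial of degree $r-1$ at $0$, and put $\phi(t):=(f_1(t)-P(t))\,\theta(\frac t{2n})$. The formulas of Taylor and Leibniz give
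$$\|\phi^{(r)}\|_{\mathbb R}\le C\omega_r(f,1),\qquad\|\phi\|_{\mathbb R}\le Cn^r\omega_r(f,1).$$
On $[0,n]$ we have $f=(f-f_1)+\phi+P$. This gives the bound for $\|P\|$, since $\omega_r(f,1)\le2^r\|f\|$. The error estimate follows by applying Lemma 3.1 to $f-f_1$ and part (i) to $\phi$. □

**Theorem 3.1.** *Let $E$ be a Cantor set as above and let $\varphi=\psi_{\nu_E}$; for example, let $\varphi$ be the function (1.4). For every $\delta>0$ there is a rapidly decreasing sequence $\varepsilon$ such that, for every $n$, the nodes $x_k=a+\tau_kh$ given by (3.6) have displacement at most $\delta$ and $N_n^\varphi$ is well defined. Moreover, for all positive integers $r,s$, all $n\ge r$ and all $f\in C[a,d]$,*
$$\|N_n^\varphi(f)-f\|\le C\left(\omega_r(f,h)+n^{-s}\|f\|\right),$$
*where $C$ depends only on $E$, $\delta$, $r$ and $s$.*

*Proof.* Take $\varepsilon$ from Lemma 3.3 with $\|\varepsilon\|_2\le\frac12\min(\delta,\delta_0)$. By (3.1), Lemmas 3.1 and 3.4 apply, and $\Delta=O(n^{-r-s})$.

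Let $P$ be the polynomial in Lemma 3.4(ii), and put $\phi(t):=P(t)\theta(\frac t{2n})$. By scaling and the equivalence of norms on polynomials of degree less than $r$, we have $\|\phi^{(j)}\|_{\mathbb R}\le C_{r,j}n^{-j}\|P\|$. Lemma 3.4(i), with $r+s$ in place of $r$, gives
$$\|N_n^\varphi(P)-P\|\le Cn^{-r-s}\|P\|\le Cn^{-s}\|f\| .$$
Now Lemma 3.4(ii) completes the proof. □

The next theorem is the exact analogue of (1.2) for any order. Let $E$ be the middle-thirds Cantor set in $J$, so that $E_m\subset E$. Let $\nu_m$ be the uniform probability measure on $E_m$, and put
$$\psi_m(u):=\psi_{\nu_m}(u)=\frac1{2^m}\sum_{\xi\in E_m}\frac{\sin\xi u}{\pi u}.$$

**Theorem 3.2.** *For every integer $r\ge1$ and every $\delta>0$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $m$ be the largest integer with $18r\cdot3^m\le n$. Then there are nodes of displacement at most $\delta$ for which $N_n^{\psi_m}$ is well defined and*
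$$\|N_n^{\psi_m}(f)-f\|\le C\,\omega_r(f,h),\qquad f\in C[a,d].$$

*Proof.* Take $\varepsilon$ as in the proof of Theorem 3.1. We correct the nodes (3.6) so that polynomials of degree less than $r$ are reproduced exactly.

Put $M:=6\cdot3^m$ and $k_0:=\lceil n/3\rceil$. For $\xi\in E_m$, the number $e^{i\xi}$ is an $M$-th root of unity in the open upper half-plane. Since $rM\le n/3$, we have $\tau_k=k$ for $k_0\le k<k_0+rM$. For a real vector $b$ supported on these indices, let
$$t_k:=\tau_k+b_k,\qquad S_b(\xi):=\sum_{k=0}^ne^{it_k\xi}.$$
For a function $G$ smooth near $J$, write $[G]$ for the array $(G^{(j)}(\xi))$, $\xi\in E_m$, $0\le j<r$. We give such arrays the maximum norm $|\cdot|$. With $R$ as in the proof of Lemma 3.3,
$$\Big[\frac{S_b}{i\xi}\Big]=y_0+\mathcal Lb-[R(b)],\qquad y_0:=\Big[\frac{S_0}{i\xi}\Big],\quad \mathcal Lb:=\Big[\sum_kb_ke^{ik\xi}\Big].\tag{3.9}$$
The function $S_0$ differs from (3.7) only by the terms with $k\ge n/3$ in the last sum. So Lemma 3.3 gives $|y_0|=O(n^{-s})$ for every $s$. By (3.4), for $b,b'$ in the unit ball,
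$$\big|[R(b)]-[R(b')]\big|\le Cn^r(\|b\|_2+\|b'\|_2)\|b-b'\|_2.\tag{3.10}$$

We claim that $\mathcal L$ has a real-linear right inverse $\mathcal L^+$ with $\|\mathcal L^+y\|_2\le Cn^A|y|$, where $A>0$ depends only on $r$. Write $\sum b_ke^{ik\xi}=e^{ik_0\xi}Q(e^{i\xi})$, where $\deg Q<rM$. The equation $\mathcal Lb=y$ prescribes $Q^{(j)}(e^{i\xi})$ for $\xi\in E_m$ and $j<r$, and these data are $O(n^r|y|)$. Prescribe the conjugate data at $e^{-i\xi}$, and zero data at all other $M$-th roots of unity. The Hermite interpolant $Q$ is unique, so its coefficients are real.

To bound them, write $Q=\sum_{j<r}(z^M-1)^jQ_j$ with $\deg Q_j<M$. At each $M$-th root of unity $z$,
$$j!\,(M/z)^jQ_j(z)=Q^{(j)}(z)-\sum_{l<j}\left((z^M-1)^lQ_l(z)\right)^{(j)} .$$
By discrete Fourier inversion, the coefficients of $Q_j$ are bounded by its largest modulus at these roots. Thus $Q_0,\ldots,Q_{r-1}$ are found successively, and each step multiplies the bound by at most $Cn^r$. This proves the claim.

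By (3.10), for large $n$ the map $b\mapsto\mathcal L^+([R(b)]-y_0)$ is a contraction of the ball $\|b\|_2\le n^{-A-r-1}$ into itself. At its fixed point (3.9) vanishes, and hence
$$\sum_{k=0}^nt_k^{\,j}e^{it_k\xi}=0,\qquad\xi\in E_m,\quad0\le j<r.\tag{3.11}$$
For large $n$ these nodes have displacement at most $\min(\delta,\delta_0)$, and $n^r\Delta\le C$. By (3.1), $\nu_m(I)\le C(|I|+3^{-m})^\alpha$. Since $3^{-m}<54r/n$, condition (3.2) holds with $K$ depending only on $r$. So Lemmas 3.1 and 3.4 apply.

If $\deg P<r$, then $P_x(t):=(P(t)-P(x))/(t-x)$ is a polynomial in $t$ of degree less than $r$. By (3.11),
$$\sum_k(P(t_k)-P(x))\psi_m(x-t_k)=\frac1{2^m\pi}\sum_{\xi\in E_m}\sum_kP_x(t_k)\sin\xi(t_k-x)=0 .$$
Thus $N_n^{\psi_m}(P)=P$, and the theorem follows from Lemma 3.4(ii). □

Finally, we show that the exponent $3/2$ in Proposition 2.1 cannot be lowered.

**Theorem 3.3.** *For every $\gamma<3/2$ there is an even entire activation function which satisfies (2.4) and the conclusion of Theorem 3.1.*

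*Proof.* We use a standard random construction of measures with Fourier decay (see [13, 16]). Choose $q$ so large that $1+\alpha/2>\gamma$, with $\alpha$ as in (3.1). In the construction of $E$, choose every discarded interval uniformly and independently. Let $\nu^{(l)}$ be normalized Lebesgue measure on the intervals of level $l$. These measures converge weakly to $\nu_E$.

Let $j\in\{0,1\}$ and $u\ge1$. Conditionally on level $l$, the difference
$$Z_l(u):=\int\xi^je^{i\xi u}\,d\big(\nu^{(l+1)}-\nu^{(l)}\big)(\xi)$$
is a sum of $(q-1)^l=q^{l\alpha}$ independent centered random variables. Each is bounded by $Cq^{-l\alpha}\min(1,q^l/u)$. By Hoeffding's inequality, for a suitable $C$ the bound
$$|Z_l(u)|\le Cq^{-l\alpha/2}\min(1,q^l/u)\sqrt{\log(2+l+u)}\tag{3.12}$$
fails with probability at most $4(2+l+u)^{-6}$. These probabilities are summable over $l\ge0$ and $u\in\{\sqrt1,\sqrt2,\ldots\}$. By the Borel–Cantelli lemma, there is a set $E$ for which (3.12) holds, with a larger $C$, for all these $l,u$ and both values of $j$.

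The integral against $\nu^{(0)}$ is $O(1/u)$. Summing (3.12) over $l$, we get
$$\Big|\int\xi^je^{i\xi u}d\nu_E(\xi)\Big|\le Cu^{-\alpha/2}\sqrt{\log(2+u)},\qquad j=0,1,$$
for these $u$. The integral is a Lipschitz function of $u$, and consecutive square roots near $u$ are $O(1/u)$ apart. So the bound holds for all $u\ge1$. Since $\varphi=\psi_{\nu_E}$ is even and
$$\pi u\varphi(u)=\int\sin\xi u\,d\nu_E(\xi),\qquad \pi u\varphi'(u)=\int\xi\cos\xi u\,d\nu_E(\xi)-\pi\varphi(u),$$
it satisfies (2.4). Theorem 3.1 applies to it. □

**Remark 3.1.** Both phenomena persist on product grids in a cube. For a continuous multivariate activation function, fix all variables but one and sum over the other indices. Theorem 2.1 then gives the same lower bound on the equally spaced grid. In the other direction, the operators of Theorem 3.2 are uniformly bounded, so the error of their tensor product is at most a constant times the sum of the partial moduli of order $r$. We have not decided the case $\gamma=3/2$, and we have not determined how the constants in Theorems 3.1 and 3.2 depend on $\delta$.
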